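# A Short Proof of Nearly Minimax Optimal Regret for Linear Mixture Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit regret minimization for the Stochastic Shortest Path (SSP) problem with linear mixture transitions. Di et al. (2023) showed that their algorithm LEVIS$^{++}$ has regret $\tilde O(dB\sqrt K+d^2B)$ over $K$ episodes, where $d$ is the feature dimension and $B$ bounds the optimal expected cost. Their proof solves a coupled recursion over the high-order moments of the value function. We prove the same bound for the same algorithm by summing a single one-step inequality for a concave function of the estimated value. The only probabilistic tools we import are the inequalities of Markov and Ville. The proof also shows that two regressions can replace the whole moment hierarchy, and the resulting algorithm does not need to know the minimum cost.

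## 1. Introduction

In a Stochastic Shortest Path (SSP) problem, an agent pays a cost at every step until it reaches a goal state. Episodes have no fixed length. If the smallest cost $c_{\min}$ is tiny, even the optimal policy may need a very long time $T_*$ to finish, although its expected cost is at most $B_*$. A good regret bound should therefore depend at most logarithmically on $1/c_{\min}$ and $T_*$.

For linear mixture SSPs, Min et al. (2022) proved the lower bound $\Omega(dB_*\sqrt K)$, and Di et al. (2023) matched it up to logarithmic factors with LEVIS$^{++}$. This algorithm runs $L\approx\log_2(B/c_{\min})$ weighted regressions, one for each of the powers $V,V^2,V^4,\dots$ of the estimated value function. Its analysis attaches three cumulative quantities to every level and solves the resulting system of inequalities. This leads to the following question:

> *Can the optimal regret of LEVIS$^{++}$ be proved without a recursion over moments?*

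We show that it can. Our contributions are as follows.

- We give a short, self-contained proof of both regret theorems of Di et al. (2023), for their algorithm and their parameters. The proof has explicit constants and also shows that the episodes terminate.
- We replace the recursion by two elementary steps. At each time, only the level with the largest rescaled confidence width needs to be examined. A concave quadratic potential then cancels the remaining variance terms.
- The same proof covers a two-level variant of the algorithm whose parameters do not involve $c_{\min}$.

**Table 1.** The two analyses of LEVIS$^{++}$.

| | Di et al. (2023) | This paper |
|---|---|---|
| Regret | $\tilde O(dB\sqrt K+d^2B)$ | same |
| Failure probability | $(2L+1)\delta$ | $(L+1)\delta$ |
| Moment levels | $3L$ coupled sums and a recursion lemma | one maximum per step |
| Scalar martingales | $L$ | one |
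| Total variance | bounded at every level | cancels |
| Confidence sets | imported Bernstein theorem | proved directly |

**Notation.** We write $\|x\|_A=\sqrt{x^\top Ax}$, and $[x]_{[0,1]}$ for the projection of $x$ onto $[0,1]$. Logarithms are natural unless a base is shown, and $\log_+=\max\{\log,0\}$. The symbol $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

## 2. Related Work

**Tabular and linear mixture SSP.** Near-optimal tabular regret was developed by Rosenberg et al. (2020), Cohen et al. (2021), Tarbouriech et al. (2021) and Chen et al. (2021). For linear mixture SSPs, the bounds of Min et al. (2022) and Chen et al. (2022) are polynomial in $1/c_{\min}$ or $T_*$. Di et al. (2023) removed this dependence by combining the planner DEVI of Min et al. (2022) with the moment estimator HOME of Zhou and Gu (2022). Theirs is the only earlier proof of this result that we know.

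**Horizon-free analysis.** Recursions over moments appear in Lattimore and Hutter (2012), Zhang et al. (2021a,b) and Zhou and Gu (2022). The inequality $\mathrm{Var}(Y^2)\le4\,\mathrm{Var}(Y)$ for $Y\in[0,1]$ is a known tool in SSP (Chen et al., 2021). Chen et al. (2022) avoided both the recursion and high-order moments in the different model of linear SSP, with an inefficient algorithm of regret $\tilde O(d^{3.5}B_*\sqrt K)$.

Our potential is a one-step form of the law of total variance, as used by Azar et al. (2017). Its closest precedent is the tabular analysis of Lee and Oh (2025), who use Freedman's inequality with a fixed parameter and absorb variances into a quadratic function of the value. See also Schlisselberg et al. (2026, Lemma A.2).

**Self-normalized concentration.** We obtain the confidence sets from the hyperbolic cosine method of Pinelis (1994), which Martinez-Taboada et al. (2025) adapted to self-normalized sums. That argument is theirs, and we reproduce it in the form needed for the HOME weights. The determinant estimates are standard (Abbasi-Yadkori et al., 2011).

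## 3. Preliminaries

**Stochastic Shortest Path.** An instance has a countable state space $\mathcal S$, a finite action space $\mathcal A$, an unknown kernel $\mathbb P$ and a known cost $c:\mathcal S\times\mathcal A\to[0,1]$. Each episode starts at $s_{\rm init}$ and ends at the goal $g\ne s_{\rm init}$, which is absorbing and has zero cost. The number $c_{\min}$ is a lower bound on $c(s,a)$ for $s\ne g$.

**Linear Mixture SSP.** For a known feature map $\phi$ and a bounded function $V$, let $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')\in\mathbb R^d$.

**Assumption 3.1.** There is $\theta^*$ with $\|\theta^*\|_2\le1$ such that $\mathbb P(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle$. Moreover, $\|\phi_V(s,a)\|_2\le1$ for every $V:\mathcal S\to[0,1]$.

The expected next value is thus $\mathbb PV(s,a)=\langle\phi_V(s,a),\theta^*\rangle$. Let $\mathcal B$ be the closed set of all $\theta$ for which $\langle\phi,\theta\rangle$ is a transition kernel with $g$ absorbing. It contains $\theta^*$.

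**Proper policies and value functions.** A stationary deterministic policy is proper if it reaches $g$ almost surely from every state. As in Di et al. (2023), the benchmark is an optimal proper policy $\pi^*$. Its expected total cost $V^*$ satisfies
$$V^*(s)=c(s,\pi^*(s))+\mathbb PV^*(s,\pi^*(s)).\tag{1}$$
Let $T^{\pi^*}(s)$ be its expected time to reach $g$, and put $B_*=\sup_sV^*(s)$ and $T_*=\sup_sT^{\pi^*}(s)$. The agent knows a number $B\ge\max\{1,B_*\}$.

**Regret.** We number the steps consecutively across episodes and let $c_t$ be the cost of step $t$. If the first $K$ episodes take $T_K\le\infty$ steps, then
$$R_K=\sum_{t=1}^{T_K}c_t-KV^*(s_{\rm init}).$$

## 4. The Algorithm

### 4.1 Algorithm Description

We restate LEVIS$^{++}$ with values divided by $B$, and with the prescribed weight parameters $\alpha_t=t^{-1/2}$ and $\gamma=d^{-1/4}$ substituted. For $\delta\in(0,1)$ and $t\ge1$, its confidence radius is
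$$\beta_t=12\sqrt{d\iota_t\zeta_t}+30\sqrt d\,\zeta_t+1,$$
where
$$\iota_t=\log\Big(1+\frac{t^2}{d\lambda}\Big),\qquad \zeta_t=\log\frac{128(\log_+(t/d)+2)t^4}{\delta}.$$
We set $\beta_0=1$. All three sequences are nondecreasing.

**Algorithm 1 (LEVIS$^{++}$; Di et al., 2023).** Start with $Q_1(s,a)=\mathbb 1\{s\ne g\}$, and with $\Sigma_{0,l}=\lambda I$ and $\hat\theta_{0,l}=0$ for $0\le l<L$. At step $t$, let $\tau=\tau_t<t$ be the time of the latest update, with $\tau_1=0$. Write $V_t=\min_aQ_t(\cdot,a)$ and $v_t=V_t/B$.

1. **Act.** Play $a_t\in\arg\min_aQ_t(s_t,a)$ and observe $s_t'\sim\mathbb P(\cdot|s_t,a_t)$. Set $s_{t+1}=s_t'$, or $s_{t+1}=s_{\rm init}$ if $s_t'=g$.

2. **Form the data.** For each level $l$, put
$$x_{t,l}=\phi_{v_t^{2^l}}(s_t,a_t),\qquad y_{t,l}=v_t(s_t')^{2^l},\qquad z_{t,l}=\|x_{t,l}\|_{\Sigma_{t-1,l}^{-1}},\qquad b_{t,l}=\beta_t\|x_{t,l}\|_{\Sigma_{\tau,l}^{-1}}.$$

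3. **Choose the weights (HOME).** Put $\sigma^2_{t,L-1}=1$. For $l<L-1$, put
$$E_{t,l}=\min\{1,2b_{t,l}\}+\min\{1,b_{t,l+1}\},$$
$$\sigma_{t,l}^2=\big[\langle x_{t,l+1},\hat\theta_{t-1,l+1}\rangle\big]_{[0,1]}-\big[\langle x_{t,l},\hat\theta_{t-1,l}\rangle\big]_{[0,1]}^2+E_{t,l}.$$
For every $l$, let $w_{t,l}=\max\{\sigma_{t,l}^2,\ 1/t,\ z_{t,l}/\sqrt d\}$.

4. **Regress.** Set $\Sigma_{t,l}=\Sigma_{t-1,l}+x_{t,l}x_{t,l}^\top/w_{t,l}$ and $\hat\theta_{t,l}=\Sigma_{t,l}^{-1}\sum_{i\le t}x_{i,l}y_{i,l}/w_{i,l}$.

5. **Update (DEVI).** An update occurs if $t\ge2\tau$, or if $\det\Sigma_{t,l}\ge2\det\Sigma_{\tau,l}$ for some $l$. Otherwise $Q_{t+1}=Q_t$. At an update, let $\mathcal C_t=\{\theta\in\mathcal B:\|\theta-\hat\theta_{t,0}\|_{\Sigma_{t,0}}\le\beta_t\}$, and iterate from $V^{(0)}=0$:
$$Q^{(i+1)}=c+\Big(1-\frac1t\Big)\min_{\theta\in\mathcal C_t}\langle\theta,\phi_{V^{(i)}}\rangle,\qquad V^{(i+1)}=\min_aQ^{(i+1)}(\cdot,a).$$
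Stop when $\|V^{(n)}-V^{(n-1)}\|_\infty<1/t$, and set $Q_{t+1}=Q^{(n)}$. If $\mathcal C_t$ is empty, set $Q_{t+1}=0$.

DEVI terminates because its iteration is a sup-norm contraction. The weights $\bar\sigma^2_{t,l}$ of Di et al. (2023) equal $B^{2^{l+1}}w_{t,l}$, so the matrices and estimators above are theirs.

We have made three conventions explicit. HOME uses the estimates available before step $t$. The end of an episode does not by itself trigger an update. Finally, $\log(t/d)$ is read as $\log_+(t/d)$, so that the radius is defined for small $t$.

### 4.2 Comparison with the Analysis of Di et al. (2023)

At each level $l$, the earlier proof tracks a sum of confidence widths $R_l$, a sum of variances $S_l$ and a martingale $A_l$. It bounds $R_l$ through $S_l$ and $R_{l+1}$, and $A_l$ through $S_l$. In turn, it bounds $S_l$ through $A_{l+1}$, $R_0$ and the total cost. A recursion lemma of Zhang et al. (2021b) reduces this system to an implicit inequality at level zero, which leads to a second implicit inequality for the total cost. We use none of these three sequences.

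### 4.3 Our Key Techniques

**The widest level.** The variance at level $l$ is at most $4^l$ times the variance at level zero. We therefore divide the width at level $l$ by $4^l$ and pick the level where the result is largest. The width one level higher is then at most four times as large, so the bound for the chosen level involves no other level.

**A concave potential.** We telescope $\psi(v_t)$ instead of $v_t$, where $\psi(v)=v-\eta v^2$. Since
$$\mathbb E\psi(Y)=\psi(\mathbb EY)-\eta\,\mathrm{Var}(Y),\tag{2}$$
each step gains $\eta$ times its variance and loses only an $O(\eta)$ fraction of its cost. Half of the gain pays for the estimation error, and the other half pays for the martingale noise.

## 5. Main Results

Define
$$\Gamma_n=(20\beta_n^2+L)\,d\iota_n+2\zeta_n,$$
and let $N$ be the least positive integer with $c_{\min}N>B(5K+16\Gamma_N)$. Both are deterministic and are used only in the analysis.

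**Theorem 5.1 (Known $c_{\min}$).** *Let Assumption 3.1 hold and let $c_{\min}>0$. Run Algorithm 1 with $\lambda=1/B^2$ and $L=\lceil\log_2(5B/c_{\min})\rceil$. With probability at least $1-(L+1)\delta$, we have $T_K<N$ and*
$$R_K\le8B\sqrt{K\Gamma_N}+12B\Gamma_N,\qquad\text{where}\quad \Gamma_N=O\Big(d^2\log^3\frac{2dBK}{c_{\min}\delta}\Big).$$
*In particular, $R_K\le\tilde O(dB\sqrt K+d^2B)$.*

**Remark 5.2.** This is Theorem 5.1 of Di et al. (2023), with a smaller failure probability. The normalization $B\ge1$ is implicit there, since the last term of $\beta_t$ must dominate $\sqrt\lambda\|\theta^*\|_2$. It cannot be dropped. If two actions lead directly to $g$ at costs $1$ and $B$, the arbitrary first action can incur regret $1-B$, which is not $\tilde O(B)$ as $B\to0$.

Zero costs are handled by the usual perturbation (Tarbouriech et al., 2021). The algorithm $\rho$-LEVIS$^{++}$ adds $\rho$ to every cost outside the goal and normalizes values by $B_\rho=B+\rho T_*$.

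**Theorem 5.3 (Known $T_*$).** *Let Assumption 3.1 hold. Set $\rho=1/(T_*K)$, $\lambda=1/B^2$ and $L=\lceil\log_2(5B/\rho)\rceil$. With probability at least $1-(L+1)\delta$, the algorithm $\rho$-LEVIS$^{++}$ satisfies $R_K\le\tilde O(dB\sqrt K+d^2B)$.*

As in the original proof, the hidden logarithms here include $\log T_*$.

Our proof also shows that the higher levels are unnecessary.

**Theorem 5.4 (Unknown $c_{\min}$).** *Let Assumption 3.1 hold and let $c_{\min}>0$. Run Algorithm 1 with $\lambda=1/B^2$ and $L=2$, replacing the rule $\sigma_{t,1}^2=1$ by $\sigma_{t,1}^2=4\sigma_{t,0}^2$. This algorithm uses none of $c_{\min}$, $T_*$ and $K$. With probability at least $1-3\delta$, it satisfies the conclusions of Theorem 5.1.*

## 6. Proof Sketch

This section states the four lemmas of the proof. The appendices prove them and the theorems in full. We work under the conditions
$$c_{\min}\le c_t\le2,\qquad B\ge1,\qquad \lambda\le1,\qquad 4^{L-1}c_{\min}\ge B,\tag{3}$$
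which hold in Theorem 5.1. About $V^*$ we use only (1) and $0\le V^*\le B$.

We let the algorithm continue past episode $K$, so that every step $t\ge1$ is defined. The symbols $\mathbb E_t$ and $\mathrm{Var}_t$ condition on the history through $(s_t,a_t)$. This history determines $x_{t,l}$, $w_{t,l}$ and $\Sigma_{t,l}$, and $\mathbb E_ty_{t,l}=\langle x_{t,l},\theta^*\rangle$.

### 6.1 Analysis of DEVI and HOME

Call step $t$ *good* if
$$\|\hat\theta_{i,l}-\theta^*\|_{\Sigma_{i,l}}\le\beta_i\qquad\text{for all }0\le i<t\text{ and all }l.$$
This event is determined before $s_t'$ is drawn. Step 1 is good because $\sqrt\lambda\|\theta^*\|_2\le1$, and every step preceding a good step is good. Define the variance and the largest rescaled width by
$$\nu_t=\mathrm{Var}_t(y_{t,0}),\qquad m_t=\max_{l}4^{-l}\min\{1,b_{t,l}\}.$$

**Lemma 6.1.** *At a good step $t$:*

*(a) $0\le v_t\le1$, and $V_t\le V^*$ if $t\ge2$;*

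*(b) $v_t(s_t)-\mathbb E_ty_{t,0}\ge c_t/B-2m_t-4/t$;*

*(c) $\mathrm{Var}_t(y_{t,l})\le\sigma_{t,l}^2\le4^l(\nu_t+c_t/B+12m_t)$ for every $l$.*

The lower bound in (c) says that the weights dominate the noise. This keeps the confidence sets valid.

**Lemma 6.2.** *With probability at least $1-L\delta$, every step is good.*

### 6.2 Regret Decomposition

The upper bound in (c) controls the width. Put
$$u_{t,l}=\frac{\|x_{t,l}\|^2_{\Sigma_{t,l}^{-1}}}{w_{t,l}},\qquad p_t=2\beta_t^2\sum_l4^{-l}u_{t,l},\qquad h_t=\nu_t+\frac{c_t}B+\frac1t.$$
The usual determinant bound (Lemma D.1) gives $\sum_tp_t=\tilde O(d^2)$.

**Lemma 6.3.** *At a good step $t$, we have $m_t\le13p_t+\sqrt{p_th_t}$.*

Together with Lemma 6.1(b) and (2), this decomposes the cost of a single step.

**Lemma 6.4.** *Let $0<\eta\le1/6$, $\psi(v)=v-\eta v^2$ and $D_t=\psi(y_{t,0})-\mathbb E_t\psi(y_{t,0})$. At a good step $t$,*
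$$(1-3\eta)\frac{c_t}B\le\Big[\psi(v_t(s_t))-\psi(v_t(s_t'))\Big]+\Big[D_t-\frac\eta2\nu_t\Big]+\frac{7p_t}\eta+\frac5t.$$

The first bracket telescopes. With probability at least $1-\delta$, the second sums to at most $(2/\eta)\log(1/\delta)$. Hence $R_K/B\le O(\eta K)+\tilde O(d^2/\eta)$, and it remains to choose $\eta$.

## 7. Conclusions

The nearly minimax optimal regret of LEVIS$^{++}$ follows from one telescoping inequality. High-order moments are needed neither in the martingale analysis nor, by Theorem 5.4, in the algorithm. We still assume that $B$ is known, and that $T_*$ is known when costs may vanish.

## Appendix A. Proof of Theorems 5.1, 5.3 and 5.4

We use two standard facts. By Ville's inequality (Ville, 1939), a nonnegative supermartingale started at $1$ stays below $1/\delta$ forever with probability at least $1-\delta$. Also,
$$\mathrm{Var}(f(Y))\le\kappa^2\,\mathrm{Var}(Y)\qquad\text{if }f\text{ is }\kappa\text{-Lipschitz},\tag{4}$$
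because $\mathrm{Var}(f(Y))=\frac12\mathbb E(f(Y)-f(Y'))^2$ for an independent copy $Y'$ of $Y$.

**Proof of Theorem 5.1.** Let $X=2dBK/(c_{\min}\delta)$. The quantities $L$, $\iota_n$ and $\zeta_n$ are $O(\log(nX))$, so $\Gamma_n=O(d^2\log^3(nX))$. Hence $N$ exists, $N\le X^{O(1)}$, and $\Gamma_N=O(d^2\log^3X)$.

Fix the deterministic number $\eta=\min\{1/6,\sqrt{\Gamma_N/K}\}$. On $[0,1]$, the function $\psi$ is $1$-Lipschitz and satisfies $0\le\psi(v)\le v$. Let $T=\min\{T_K,N\}$ and $C=\sum_{t\le T}c_t$. We sum Lemma 6.4 over $t\le T$.

*The martingale term.* At a good step, $|D_t|\le1$ and $\mathbb E_tD_t^2\le\nu_t$ by (4). Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E_te^{\eta D_t/2}\le e^{\eta^2\nu_t/4}$. Therefore
$$\mathbb 1\{n\text{ is good}\}\exp\Big(\frac\eta2\sum_{t\le n}\Big(D_t-\frac\eta2\nu_t\Big)\Big),$$
with value $1$ at $n=0$, is a nonnegative supermartingale. By Ville's inequality and Lemma 6.2, with probability at least $1-(L+1)\delta$ every step is good and
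$$\sum_{t\le T}\Big(D_t-\frac\eta2\nu_t\Big)\le\frac2\eta\log\frac1\delta.$$
We work on this event.

*The telescoping term.* Each update after the first at least doubles the time or one of the $L$ determinants, relative to the previous update. By Lemma D.1(b), the number $J$ of updates up to time $N$ satisfies
$$J\le1+\log_2N+Ld\iota_N/\log2.$$

Cut $\{1,\dots,T\}$ after every update and every episode. On each piece, the first bracket of Lemma 6.4 telescopes to at most the value of $v_t(s_t)$ at the first step of the piece. By Lemma 6.1(a), this is at most $1$ for the first piece and for the pieces following an update. Each other piece starts a new episode and contributes at most $V^*(s_{\rm init})/B$. The total is at most $KV^*(s_{\rm init})/B+1+J$.

*Summation.* Lemma D.1(b) gives $\sum_{t\le T}p_t\le\frac83\beta_N^2d\iota_N$. Also,
$$\eta\Big(1+J+\sum_{t\le N}\frac5t\Big)\le\frac{7+7\log N+2Ld\iota_N}{6}\le Ld\iota_N+2\zeta_N-2\log\frac1\delta.$$
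Adding these bounds and using $7\cdot\frac83\le20$, we obtain
$$(1-3\eta)\,C\le KV^*(s_{\rm init})+B\Gamma_N/\eta.$$
Now $(1-3\eta)^{-1}\le1+6\eta\le2$ and $1/\eta\le6+\sqrt{K/\Gamma_N}$. Thus
$$C-KV^*(s_{\rm init})\le6\eta BK+\frac{2B\Gamma_N}\eta\le8B\sqrt{K\Gamma_N}+12B\Gamma_N.\tag{5}$$

*Termination.* By (5) and $2\sqrt{K\Gamma_N}\le K+\Gamma_N$,
$$c_{\min}T\le C\le B(5K+16\Gamma_N)<c_{\min}N.$$
So $T=T_K<N$, and the left side of (5) is $R_K$. ∎

**Proof of Theorem 5.3.** Since $T_*\ge1$, the perturbed costs outside the goal lie in $[\rho,2]$. Also $B_\rho=B+1/K\le2B\le4^{L-1}\rho$. Hence (3) holds with $\rho$ and $B_\rho$ in place of $c_{\min}$ and $B$.

The function $V^*+\rho T^{\pi^*}$ lies in $[0,B_\rho]$ and satisfies (1) for the perturbed costs. The preceding proof therefore bounds the total perturbed cost by
$$K\big(V^*(s_{\rm init})+\rho T_*\big)+\tilde O(dB\sqrt K+d^2B).$$
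The true cost is no larger, and $K\rho T_*=1$. ∎

**Proof of Theorem 5.4.** The top-level rule and the last condition in (3) enter the analysis only through Lemma 6.1(c) for $l=L-1$. It suffices to check that statement for the new rule. The case $l=0$ is unchanged, and with (4) it gives
$$\mathrm{Var}_t(y_{t,1})\le4\nu_t\le4\sigma_{t,0}^2=\sigma_{t,1}^2\le4(\nu_t+c_t/B+12m_t).\qquad∎$$

## Appendix B. Proof of Lemmas 6.1 and 6.2

**Proof of Lemma 6.1.** For $t=1$, part (a) holds because $B\ge1$. Part (b) holds because its left side is nonnegative and its right side is negative. In these two parts we may thus assume $t\ge2$. Then $V_t=V^{(n)}$ was computed at time $\tau\ge1$, and $\theta^*\in\mathcal C_\tau$.

(a) The iterates are nonnegative because $\mathcal C_\tau\subseteq\mathcal B$. If $V^{(i)}\le V^*$, then $Q^{(i+1)}\le c+\mathbb PV^*$, so $V^{(i+1)}\le V^*$ by (1). By induction, $0\le V^{(i)}\le V^*\le B$ for every $i$.

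(b) Let $\theta\in\mathcal C_\tau$ attain the minimum in $Q^{(n)}(s_t,a_t)$. Since $\theta$ defines a transition kernel, the stopping rule and $V^{(n-1)}\le B$ give
$$V_t(s_t)=c_t+\Big(1-\frac1\tau\Big)\langle\theta,\phi_{V^{(n-1)}}(s_t,a_t)\rangle\ge c_t+B\langle\theta,x_{t,0}\rangle-\frac{B+1}\tau.$$
Both $\langle\theta,x_{t,0}\rangle$ and $\langle\theta^*,x_{t,0}\rangle$ lie in $[0,1]$, and $\|\theta-\theta^*\|_{\Sigma_{\tau,0}}\le2\beta_t$. By Cauchy–Schwarz, they differ by at most $\min\{1,2b_{t,0}\}\le2m_t$. Divide the display by $B$, and use $B\ge1$ and $t\le2\tau$ (Lemma D.1(a)).

(c) For $l=L-1$, we have $\mathrm{Var}_t(y_{t,l})\le1=\sigma^2_{t,l}\le4^lc_t/B$ by (3).

Now let $l<L-1$. At every level $k$, goodness and $\Sigma_{\tau,k}\preceq\Sigma_{t-1,k}$ give
$$|\langle x_{t,k},\hat\theta_{t-1,k}\rangle-\mathbb E_ty_{t,k}|\le b_{t,k}.$$
Projection onto $[0,1]$ does not increase this error, and squaring is $2$-Lipschitz on $[0,1]$. Since $\mathrm{Var}_t(y_{t,l})=\mathbb E_ty_{t,l+1}-(\mathbb E_ty_{t,l})^2$, the number $\sigma_{t,l}^2-E_{t,l}$ is within $E_{t,l}$ of this variance. That is,
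$$\mathrm{Var}_t(y_{t,l})\le\sigma_{t,l}^2\le\mathrm{Var}_t(y_{t,l})+2E_{t,l}.$$
The map $y\mapsto y^{2^l}$ is $2^l$-Lipschitz on $[0,1]$, so $\mathrm{Var}_t(y_{t,l})\le4^l\nu_t$ by (4). Finally, $E_{t,l}\le2\cdot4^lm_t+4^{l+1}m_t=6\cdot4^lm_t$. ∎

**Proof of Lemma 6.2.** Fix a time $n\ge1$ and a level $l$, and drop $l$ from the notation. Put
$$\varepsilon_t=y_t-\mathbb E_ty_t,\qquad M_t=\sum_{i\le t}\frac{x_i\varepsilon_i}{w_i},\qquad \mu=\min\Big\{\frac1{\sqrt d},\sqrt{\frac{\zeta_n}{d\iota_n}}\Big\}.$$

The vector $\xi_t=\mu\Sigma_t^{-1/2}x_t\varepsilon_t/w_t$ has conditional mean zero. At a good step, Lemma 6.1 gives $|\varepsilon_t|\le1$ and $\mathbb E_t\varepsilon_t^2\le w_t$. Hence
$$\|\xi_t\|_2\le\mu z_t/w_t\le\mu\sqrt d\le1,\qquad \mathbb E_t\|\xi_t\|_2^2\le\mu^2u_t.$$
Apply Lemma D.2 with $q=\mu\Sigma_t^{-1/2}M_{t-1}$, and use $\Sigma_t\succeq\Sigma_{t-1}$. It follows that
$$Z_t=\mathbb 1\{t\text{ is good}\}\cosh\big(\mu\|M_t\|_{\Sigma_t^{-1}}\big)\exp\Big(-\mu^2\sum_{i\le t}u_i\Big),\qquad Z_0=1,$$
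is a nonnegative supermartingale.

By Markov's inequality, $Z_n\le e^{\zeta_n}/2$ except with probability $2e^{-\zeta_n}\le\delta/(2n^2)$. Suppose that this bound holds and that step $n$ is good. Then $\cosh x\ge e^x/2$ and Lemma D.1(b) give
$$\|M_n\|_{\Sigma_n^{-1}}\le\frac{\zeta_n}\mu+\mu d\iota_n\le\sqrt d\,\zeta_n+2\sqrt{d\iota_n\zeta_n}\le\beta_n-1.$$
Since $\hat\theta_n-\theta^*=\Sigma_n^{-1}(M_n-\lambda\theta^*)$, we conclude that
$$\|\hat\theta_n-\theta^*\|_{\Sigma_n}\le\|M_n\|_{\Sigma_n^{-1}}+\sqrt\lambda\le\beta_n.$$

Take a union bound over $n$ and $l$. With probability at least $1-L\delta$, every good step is followed by a good step. Step 1 is good, so all steps are good. ∎

## Appendix C. Proof of Lemmas 6.3 and 6.4

**Proof of Lemma 6.3.** Choose a level $l$ attaining the maximum in $m_t$, and drop the indices $t$ and $l$. Put $r=\min\{1,b\}=4^lm$, $q=\sigma^2+1/t$ and $\kappa=\sqrt2\beta$.

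We have $w\le q+z$ by the definition of the weight, and $z\ge r/\kappa$ by Lemma D.1(a). The function $z\mapsto z^2/(q+z+z^2)$ is increasing on $[0,\infty)$. So Lemma D.1(b) gives
$$u=\frac{z^2}{w+z^2}\ge\frac{r^2}{\kappa^2q+\kappa r+r^2}\ge\frac{r^2}{\kappa^2(q+r)},$$
where the last step uses $r\le1$ and $\kappa\ge2$.

By Lemma 6.1(c), $q+r\le4^l(h+13m)$. Substituting $r^2=16^lm^2$ yields
$$m^2\le2\beta^2\,4^{-l}u\,(h+13m)\le p\,(h+13m).$$
Hence $m\le13p+\sqrt{ph}$. ∎

**Proof of Lemma 6.4.** Write $v=v_t(s_t)$ and $\bar v=\mathbb E_ty_{t,0}$. Then
$$\psi(v)-\psi(\bar v)=\big(1-\eta(v+\bar v)\big)(v-\bar v),$$
and the first factor lies in $[1-2\eta,1]$. By (2) and Lemma 6.1(b),
$$\psi(v)-\psi(v_t(s_t'))+D_t=\psi(v)-\psi(\bar v)+\eta\nu_t\ge(1-2\eta)\frac{c_t}B-2m_t-\frac4t+\eta\nu_t.$$
By Lemma 6.3, the AM–GM inequality and $\eta\le1/6$,
$$2m_t\le26p_t+\frac{2p_t}\eta+\frac\eta2h_t\le\frac{7p_t}\eta+\frac\eta2\nu_t+\eta\frac{c_t}B+\frac1t.$$
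Substitute this into the preceding display and rearrange. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1.** *The following hold at every level $l$.*

*(a) With $\tau=\tau_t$, we have $\Sigma_{\tau,l}\preceq\Sigma_{t-1,l}\preceq2\Sigma_{\tau,l}$. If $t\ge2$, then $t\le2\tau$.*

*(b) We have $u_{t,l}=z_{t,l}^2/(w_{t,l}+z_{t,l}^2)$. If step $n$ is good, then*
$$\sum_{t\le n}u_{t,l}\le\log\frac{\det\Sigma_{n,l}}{\lambda^d}\le d\iota_n.$$

*Proof.* We drop $l$.

(a) Both claims are clear if $\tau=t-1$. Otherwise step $t-1$ triggered no update, so $t-1<2\tau$ and $\det\Sigma_{t-1}<2\det\Sigma_\tau$. The eigenvalues of $\Sigma_\tau^{-1/2}\Sigma_{t-1}\Sigma_\tau^{-1/2}$ are at least $1$ and have product less than $2$. Each is therefore less than $2$.

(b) The rank-one formulas for the inverse and the determinant give
$$u_t=\frac{z_t^2}{w_t+z_t^2}=1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\le\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}},$$
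and the right side telescopes. By Lemma 6.1(a) and Assumption 3.1, $\|x_t\|_2^2/w_t\le t$ for $t\le n$. Hence $\det\Sigma_n\le(\operatorname{tr}\Sigma_n/d)^d\le(\lambda+n^2/d)^d$. ∎

**Lemma D.2 (after Pinelis, 1994).** *Let $q\in\mathbb R^d$ be fixed, and let $\xi$ be a random vector with $\mathbb E\xi=0$ and $\|\xi\|_2\le1$. Then*
$$\mathbb E\cosh\|q+\xi\|_2\le\exp\big(\mathbb E\|\xi\|_2^2\big)\cosh\|q\|_2.$$

*Proof.* The function $F(q)=\cosh\|q\|_2$ is smooth. At a point of norm $r$, its Hessian has radial eigenvalue $\cosh r$ and tangential eigenvalues $(\sinh r)/r\le\cosh r$. Thus $\nabla^2F\preceq F\cdot I$. Moreover, $F(q+s\xi)\le e^sF(q)$ for $s\in[0,1]$. Taylor's formula gives
$$F(q+\xi)\le F(q)+\langle\nabla F(q),\xi\rangle+F(q)\|\xi\|_2^2\int_0^1(1-s)e^s\,ds.$$
The integral equals $e-2<1$. Take expectations and use $1+x\le e^x$. ∎
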